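# Limits to the efficiency of rare event simulation with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset Simulation estimates a small failure probability $p$ from evaluations of a black-box response. Au and Patelli wrote each Gaussian input as a sum of hidden variables and, letting their number grow, obtained a simple limiting algorithm for generating conditional samples. We ask how much any other method could gain over it. The comparison covers all adaptive methods that use response values only. Error is measured in the worst case over the orientation of the hidden variables and over small changes in the input covariance. Consider a parallel system of $n$ linear components, with covariance eigenvalues in $[1/2,2]$, threshold at least 4 and sufficiently many hidden variables. We prove that a sufficiently small relative error $\delta$ requires at least order $n\ln^2(1/p)/(\delta^2\ln 2n)$ evaluations. Subset Simulation with the limiting algorithm, preset thresholds and one long chain per level achieves this to within a factor of order $\ln^2(2n)$. At a fixed threshold the optimal cost is therefore cubic in $\ln(1/p)$, up to powers of $\ln\ln(1/p)$. In the limit of infinitely many hidden variables and vanishing error, the optimal constant is found exactly for one component and asymptotically for many independent components.

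**Keywords:** Hidden variables, Lower bound, Markov Chain Monte Carlo, Parallel system, Rare event, Subset Simulation

## 1. Introduction

The cost of a risk assessment by simulation is governed by the number of times the system model is run. Advanced Monte Carlo methods have reduced this number greatly, and new variants are usually judged against older ones. To know how much remains to be gained, one needs a lower bound that holds for every method.

Let $X=(X_1,\dots,X_n)$ be a centred Gaussian input, $Y=g(X)$ the response and $F=\{Y>b\}$ the failure event. Write $p$ for its probability and $\Lambda=\ln(1/p)$. Direct Monte Carlo needs about $1/(p\delta^2)$ evaluations of $Y$ to reach a coefficient of variation (c.o.v.) $\delta$.

### 1.1. Subset Simulation and the limiting algorithm

Subset Simulation [1] factors $p$ into order $\Lambda$ conditional probabilities and estimates each by Markov Chain Monte Carlo. Au and Patelli [2] represented every input as a normalized sum of $n'$ hidden variables. From the limit $n'\to\infty$ of one step of the independent-component sampler they obtained their Algorithm II. Given the current sample $Z$, it proposes

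$$Z'=aZ+sG,\qquad a=\sqrt{1-s^2},\tag{1}$$

with $G$ standard Gaussian, and accepts $Z'$ if it lies in the current failure region. The same rule was proposed in [3] and is also known as the preconditioned Crank–Nicolson sampler [4]. In the examples of [2] it saves up to about a third of the samples. Further gains through tuning are left there as a possibility.

### 1.2. Existing bounds

If the correlation factors of the chains stay bounded and the levels are uncorrelated, Subset Simulation costs order $\Lambda^2/\delta^2$ [1]. Idealized splitting with independent conditional samples attains the constant 1 [5]. Samplers with long chains are analysed in [6], and finite-sample bounds involving spectral gaps are given in [7]. Spectral gaps are of little help here. For $n$ independent components in parallel and a nonnegative threshold, the acceptance probability of (1) at the vertex of the failure region is at most $2^{-n}$, and so is the gap.

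Lower bounds are known for normalizing constants of smooth log-concave densities [8], for Lipschitz tilts of a Gaussian measure [9], and for volumes of convex bodies, where they are nearly quadratic in the dimension [10][11]. These concern the hardest members of large classes. They do not give the cost near a prescribed reliability problem.

The closest work in technique is that of Zhang, Zhang, Qi and Lin [12] on convex minimization. They reveal the active piece of a maximum of $n$ linear functions, which keeps the posterior distribution a product of strongly log-concave factors. They show that one evaluation moves the posterior mean of the sum of the factors by $O(\ln n)$ in mean square. Section 5.3 follows that scheme and obtains an explicit constant. Hadar, Liu, Polyanskiy and Shayevitz [13] bound what two parties can learn about a correlation by exchanging bits. Section 5.4 is an analogue for $n$ components and real-valued evaluations, and it borrows their idea of shifting the correlation by shared randomness.

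### 1.3. Objectives and key findings

Our main subject is the parallel system $Y=\min_i X_i$, which includes the standard Gaussian response of [2] as the case $n=1$. Suppose that the covariance eigenvalues lie in $[1/2,2]$, that $b\ge4$, that $\delta$ is below an absolute constant, and that $n'\ge\Lambda^2/\delta^2$. We show that the least number $N$ of evaluations giving worst-case error $\delta$, in the sense of Section 2, satisfies

$$\frac{c}{\ln 2n}\,\frac{n\Lambda^2}{\delta^2}\ \le\ N\ \le\ C\ln(2n)\,\frac{n\Lambda^2}{\delta^2}.\tag{2}$$

Throughout, $c$ and $C$ are positive absolute constants whose values may change. The upper bound is achieved by Algorithm II with preset thresholds and one long chain per level. On these problems, no adaptive tuning, surrogate model or importance sampling based on response values can improve on it by more than order $\ln^2(2n)$.

Section 2 defines the problem. Section 3 collects the results, and Section 4 applies them to two examples. The proofs occupy Sections 5 and 6 and the appendices.

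## 2. Black-box problem with hidden variables

Let $Z$ be standard Gaussian in $\mathbb R^d$, where $d=nn'$, and let

$$X=LZ,\qquad \Sigma=LL^T\succ0.\tag{3}$$

Every such $n\times d$ matrix is of the form $\Sigma^{1/2}L_0O$, where $L_0$ is the summation map of [2] and $O$ is orthogonal. The failure probability depends on $L$ only through $\Sigma$ and is denoted by $P(\Sigma)$.

Fix a nominal covariance $\Sigma_0$, with $p=P(\Sigma_0)\in(0,1)$. Let $\mathcal N(\varepsilon,d)$ be the set of all $L$ with

$$e^{-\varepsilon}\Sigma_0\preceq LL^T\preceq e^{\varepsilon}\Sigma_0.\tag{4}$$

A *method* knows $g,b,d,\varepsilon$ and $\Sigma_0$, but not $L$. It chooses $N$ arbitrary points $z\in\mathbb R^d$, adaptively and possibly at random, observes $g(Lz)$ exactly at each, and returns an estimate $\hat P$. Other computation is free. Its *error* is

$$\sup_{L\in\mathcal N(\varepsilon,d)}\Big(E\big[(\hat P/P(LL^T)-1)^2\big]\Big)^{1/2}.$$

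For an unbiased method this is the largest c.o.v. Let $\delta_*(N,\varepsilon,d)$ be the infimum of the error over all methods. The *optimal unit variance* is

$$V=\lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}\ \liminf_{d\to\infty}\ N\,\delta_*(N,\varepsilon,d)^2.\tag{5}$$

The limit in $d$ comes first because the hidden variables matter. For $Y=X_1$ and $n=1$, for instance, $d$ evaluations determine $L$.

### 2.1. Algorithm II with one chain per level

Fix thresholds $b_1<\dots<b_m=b$, step sizes $s_1,\dots,s_{m-1}$ and a chain length $K$. Let $A_0$ be the whole space and $A_k=\{Y>b_k\}$. The *level probabilities* are $q_k=\Pr(A_{k+1}\mid A_k)$.

**Long-chain Subset Simulation**

For $k=0,\dots,m-1$:

1. If $k=0$, draw $K$ independent samples of $Z$. Otherwise run $K$ steps of Algorithm II on $A_k$ from the seed, with $s=s_k$.
2. Let $\hat q_k$ be the fraction of these $K$ samples that lie in $A_{k+1}$. If $\hat q_k=0$, return 0.
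3. Choose the next seed uniformly among those samples, counted with multiplicity.

Return $\hat P=\prod_k\hat q_k$.

This uses at most $mK$ evaluations. Under (1), $X'=aX+sLG$, so the distribution of $\hat P$ depends on $L$ only through $\Sigma$.

## 3. Limits of efficiency

Let $\phi$ and $\Phi$ be the standard Gaussian PDF and CDF, and put $\lambda(y)=\phi(y)/\Phi(-y)$. Write $S(y)=\Pr(Y>y)$, write $\mathbf 1$ for the vector of ones, and write $\|\cdot\|_F$ for the Frobenius norm.

### 3.1. Near-optimality of Algorithm II

**Theorem 1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $Y=\min_iX_i$, $\frac12I\preceq\Sigma_0\preceq2I$, $b\ge4$, $\varepsilon=1/(40\Lambda)$ and $0<\delta\le\delta_0$.*

*(a) If $n'\ge\Lambda^2/\delta^2$, every method with error at most $\delta$ has $N\ge c\,n\Lambda^2/(\delta^2\ln 2n)$.*

*(b) For every $n'$, long-chain Subset Simulation with thresholds and step sizes set from $\Sigma_0$ has error at most $\delta$ with $N\le C\,n\Lambda^2\ln(2n)/\delta^2$.*

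### 3.2. Optimal unit variance

**Theorem 2.** *All quantities below are evaluated at $\Sigma_0$.*

*(a) For any measurable response, with $u=\Sigma_0^{-1/2}X$,*

$$V\ge\tfrac12\big\|E[uu^T\mid F]-I\big\|_F^2.\tag{6}$$

*(b) For $Y=\min_iX_i$, with $\theta$ the least eigenvalue of $\Sigma_0$,*

$$V\ge\frac{\theta^2}{4J_n}\Big(\frac{S''(b)}{S(b)}\Big)^2,\qquad J_n=\Big(\sqrt{n/2}+\sqrt{(n-1)(1+2\ln n)}\Big)^2.\tag{7}$$

*(c) For $Y=\min_iX_i$, $\Sigma_0=I$ and any fixed $b$,*

$$V=\tfrac12b^2\lambda(b)^2\quad(n=1),\qquad\quad V\sim\frac{n^3\lambda(b)^4}{8\ln n}\quad(n\to\infty).\tag{8}$$

### 3.3. General parallel systems

The upper bound in Theorem 1 is a case of the following result, which allows any positive definite covariance.

**Theorem 3.** *Let $Y=\min_iX_i$, where $X$ has covariance $\Sigma\succ0$ with all $\Sigma_{ii}\le\sigma^2$. Put $\nu=\sigma^2\mathbf 1^T\Sigma^{-1}\mathbf 1$ and $\Lambda=\ln(1/P(\Sigma))$. Suppose that all level probabilities lie in $[1/20,1/2]$, that $0<\delta\le1$, and that*

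$$s_k=\frac{b_{k+1}-b_k}{4\sigma\sqrt{2\ln 2n}},\qquad K\ge\frac{C\nu\Lambda\ln 2n}{\delta^2}.\tag{9}$$

*Then long-chain Subset Simulation is unbiased and has c.o.v. at most $\delta$. The number of levels is at most $\Lambda/\ln2$.*

## 4. Illustrative examples

### 4.1. Standard Gaussian response

Take $Y=X_1$ and $p=10^{-3}$, as in the first example of [2]. Then $b=3.09$ and $\lambda(b)=3.37$, so (8) gives $V\approx54$.

The runs in [2] use about 2800 evaluations. They report a c.o.v. of 0.32 without hidden variables and 0.26 with Algorithm II, which corresponds to $N\delta^2\approx290$ and $190$. The remaining room is thus a factor of about 3.5 in cost. This comparison is indicative, since $V$ is a limit for large $N$.

As $p\to0$, $V\sim2\Lambda^2$. This is twice the value for idealized splitting [5] charged at one evaluation per sample. No method in the sense of Section 2 can therefore realize that ideal.

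### 4.2. Independent components in parallel

Take $\Sigma_0=I$ and $b=0$, so that $p=2^{-n}$. Equation (8) gives

$$V\sim\frac{n^3}{2\pi^2\ln n},$$

while Theorem 3 gives $N\delta^2\le Cn^3\ln 2n$ for Algorithm II. The familiar order $\Lambda^2\asymp n^2$ is out of reach for every method.

The difficulty comes from a common load. Adding one Gaussian variable of variance $t$ to all components changes $\ln p$ at the rate $n(n-1)/\pi$ at $t=0$. Section 5.4 shows that evaluations supply information about $t$ at a rate of at most $J_n\sim2n\ln n$ each.

## 5. Derivation of lower bounds

Two published inequalities are used here and later. Let $x$ have density proportional to $e^{-W}$ on a convex set, with $W$ smooth and $\nabla^2W\succ0$. The Brascamp–Lieb inequality [14] states that

$$\operatorname{var}f\le E\big[\nabla f^T(\nabla^2W)^{-1}\nabla f\big].\tag{10}$$

If $\nabla^2W\succeq I$, its asymmetric form [15] gives, for any vector $v$,

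$$|\operatorname{cov}(f,v\cdot x)|\le|v|\,E|\nabla f|.\tag{11}$$

Both pass from the whole space to a convex set by adding smooth convex penalties that diverge outside it.

### 5.1. Random problem

Let $L=\Xi/\sqrt d$, where the $d$ columns of $\Xi$ are independent $N(0,\Sigma)$ vectors. Write $E_\Sigma$ for expectation over $L$ and the randomness of the method. Truncating $\hat P$ to $[0,1]$ does not increase its error, so we take it to be bounded. Then $E_\Sigma\hat P$ is smooth in $\Sigma$.

Say that a symmetric matrix $B$ has *information at most $J$* at $\Sigma$ if, for every method, the derivative in the direction $B$ satisfies

$$|\partial_BE_\Sigma\hat P|\le\big(JN\operatorname{var}_\Sigma\hat P\big)^{1/2}.\tag{12}$$

Suppose this holds along $\Sigma_t=\Sigma_0+tB$ for $0\le t\le\tau$. Put $p_t=P(\Sigma_t)$ and $\zeta^2=\sup_tE_{\Sigma_t}(\hat P-p_t)^2$. Both the bias and the standard deviation are at most $\zeta$, so integrating (12) gives

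$$|p_\tau-p_0|\le\zeta\big(2+\tau\sqrt{JN}\big).\tag{13}$$

Fix $\varepsilon$, and take $\tau$ so small that the segment lies strictly inside (4). As $d\to\infty$, $LL^T\to\Sigma_t$ in probability, uniformly in $t$. A method with error $\delta$ therefore has $\zeta\le\delta\max_tp_t+o(1)$. Letting $d\to\infty$, then $N\to\infty$, then $\tau\to0$ in (13) yields

$$V\ge\big(\partial_B\ln P(\Sigma_0)\big)^2/J.\tag{14}$$

If the bound $J$ depends continuously on $\Sigma$, its value at $\Sigma_0$ may be used in (14).

### 5.2. Arbitrary response

We use the standard rotation argument for adaptive linear measurements. Give the method the whole vector $\Xi z$ at each evaluation. The component of $z$ in the span of the earlier points gives nothing new. The orthogonal component, once normalized, gives an $N(0,\Sigma)$ vector independent of the past.

The method can thus be simulated from $N$ independent $N(0,\Sigma)$ vectors without knowing $\Sigma$. By the Cramér–Rao inequality, (12) holds with

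$$J=\tfrac12\big\|\Sigma^{-1/2}B\Sigma^{-1/2}\big\|_F^2.\tag{15}$$

Let $M=E[uu^T\mid F]-I$, which we may assume nonzero, and take $B=\Sigma_0^{1/2}M\Sigma_0^{1/2}$. Differentiating the Gaussian density gives $\partial_B\ln P=\frac12\|M\|_F^2$. This also equals $J$ at $\Sigma_0$, so (14) proves Theorem 2(a).

### 5.3. Conditional distribution of hidden coefficients

Now let $Y=\min_iX_i$ and $\Sigma\succeq\theta I$. Write

$$\Xi=\Omega+\sqrt\theta\,w,$$

where $\Omega$ has independent $N(0,\Sigma-\theta I)$ columns and $w$ is an independent standard Gaussian matrix with rows $w_1,\dots,w_n$. Call the least minimizing index the *label* of an evaluation. Let $\mathcal D_k$ consist of $\Omega$, the randomness of the method, and the labels and values of the first $k$ evaluations.

A *restricted Gaussian* is a law with density proportional to $e^{-|x|^2/2}$ on a convex set, relative to Lebesgue measure on the affine hull of that set. Point masses are included. This class is preserved by products, by conditioning on a convex event of positive probability, and almost surely by conditioning on the value of an affine function.

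Given $\mathcal D_k$, the rows $w_i$ are independent restricted Gaussians. Indeed, given $\mathcal D_{k-1}$, component $i$ at the next point is an affine function $U_i$ of $w_i$ alone. Label $i$ and value $y$ impose the conditions

$$U_i=y,\qquad U_j>y\ \ (j<i),\qquad U_j\ge y\ \ (j>i).$$

Each condition is convex and concerns one row, so the claim follows by induction.

We next bound the movement of the conditional mean $\bar w_k=E[w\mid\mathcal D_k]\in\mathbb R^{nd}$. Condition on $\mathcal D_{k-1}$, and reveal first the label and then the value.

*The label.* By (10), a restricted Gaussian and all its exponential tilts have covariance at most $I$. Hence $Ee^{v\cdot(w-Ew)}\le e^{|v|^2/2}$ for all $v$. For an event $A$, Jensen's inequality with $v=E[w\mid A]-Ew$ gives

$$|E[w\mid A]-Ew|^2\le2\ln(1/\Pr(A)).$$

Averaged over the $n$ labels, the squared movement is at most $2\ln n$.

*The value.* A given label is a convex event in $\mathbb R^{nd}$. Conditional on it, $w$ is a restricted Gaussian and the value is an affine function of $w$. Section 8 shows that revealing such a function moves the mean by at most 1 in mean square.

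Martingale increments are orthogonal and $\bar w_0=0$. With $C_i=\operatorname{cov}(w_i\mid\mathcal D_N)$, it follows that

$$\sum_iE\operatorname{tr}(I-C_i)=E|\bar w_N|^2\le N(1+2\ln n).\tag{16}$$

### 5.4. Information about a common load

A common load corresponds to $B=\mathbf 1\mathbf 1^T$. Write $B=I+B_0$. By (15), the direction $I$ has information at most $n/(2\theta^2)$.

The covariance $\Sigma+tB_0$ is obtained by giving the columns of $w$ the covariance $I+tB_0/\theta$. The derivative of the log-density at $t=0$ is $H/\theta$, where

$$H=\sum_{i<j}w_i\cdot w_j.$$

Since $\hat P$ is determined by $\mathcal D_N$,

$$\partial_{B_0}E_\Sigma\hat P=\theta^{-1}\operatorname{cov}\big(\hat P,\,E[H\mid\mathcal D_N]\big).$$

Unconditionally, $\operatorname{var}H=\binom n2d$. Given $\mathcal D_N$, expand $H$ about the conditional means. By independence of the rows, the products of two centred rows are uncorrelated with each other and with the linear terms. Therefore

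$$\operatorname{var}(H\mid\mathcal D_N)\ge\sum_{i<j}\operatorname{tr}(C_iC_j).$$

Because $C_i,C_j\preceq I$, we have $\operatorname{tr}[(I-C_i)(I-C_j)]\ge0$, that is,

$$d-\operatorname{tr}(C_iC_j)\le\operatorname{tr}(I-C_i)+\operatorname{tr}(I-C_j).$$

The law of total variance and (16) now give

$$\operatorname{var}E[H\mid\mathcal D_N]\le(n-1)\sum_iE\operatorname{tr}(I-C_i)\le N(n-1)(1+2\ln n).\tag{17}$$

Adding the derivatives in the directions $I$ and $B_0$ shows that $\mathbf 1\mathbf 1^T$ has information at most $J_n/\theta^2$. This holds at every $\Sigma\succeq\theta I$ and for every $d$.

Along $\Sigma_t=\Sigma_0+t\mathbf 1\mathbf 1^T$ we have $p_t=E\,S(b-\sqrt t\,G)$, with $G$ a standard Gaussian scalar. Its derivative at $t=0$ is $S''(b)/2$, so (14) proves Theorem 2(b).

For $\Sigma_0=I$ we have $S(y)=\Phi(-y)^n$, and

$$S''(b)/S(b)=n(n-1)\lambda(b)^2+nb\lambda(b).$$

Since $J_1=1/2$ and $J_n\sim2n\ln n$, this gives the lower bounds in (8). Section 9 proves the matching upper bounds.

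### 5.5. Finite number of hidden variables

We first need a stability estimate. If $e^{-\varepsilon}\Sigma\preceq\Sigma'\preceq e^\varepsilon\Sigma$, then for any event $A$ of positive probability,

$$\big|\ln{\Pr}_{\Sigma'}(A)-\ln{\Pr}_\Sigma(A)\big|\le(e^{2\varepsilon}-1)\big(n-\ln{\Pr}_\Sigma(A)\big).\tag{18}$$

To see this, diagonalize the two matrices simultaneously and interpolate the logarithms of the variances linearly over $t\in[0,1]$. Let $l_t=-\ln\Pr_t(A)$, and let $u$ be the standardized input. Then $|l_t'|\le\frac\varepsilon2(n+E[|u|^2\mid A])$. Jensen's inequality and $Ee^{|u|^2/4}=2^{n/2}$ give $E[|u|^2\mid A]\le2n\ln2+4l_t$. Thus $|l_t'|\le2\varepsilon(n+l_t)$, which integrates to (18).

Now assume the hypotheses of Theorem 1. Failure implies that the average of the $X_i$ exceeds $b$, and this average has variance at most $2/n$. On the cube $(b,b+1)^n\subset F$, the density is at least $(4\pi)^{-n/2}e^{-n(b+1)^2}$. Hence

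$$4n\le nb^2/4\le\Lambda\le2nb^2.\tag{19}$$

By (18), every event of nominal probability at least $p$ has its log-probability changed by less than $0.07$ within $\mathcal N(\varepsilon,d)$.

*Sensitivity.* Use the coordinates $u=\Sigma_0^{-1/2}X$ and put $v=\Sigma_0^{-1/2}\mathbf 1$, so that $|v|^2\le2n$. The region $\{Y>y\}$ is a fixed cone translated by $yv$. Translation and dilation give

$$S(b-y)=p\,E\big[e^{y\,v\cdot u-y^2|v|^2/2}\mid F\big],\qquad S(yb)=\int_Fy^n\phi(yu)\,du\quad(y>0).$$

Let $h=-S'(b)/p$. The first identity gives $h=E[v\cdot u\mid F]$ and, by Jensen's inequality, $S(b-y)\ge p\,e^{yh-y^2|v|^2/2}$ for all real $y$. The second gives

$$bh=E[|u|^2\mid F]-n\ge nb^2/2-n\ge7nb^2/16.$$

Take $B=\mathbf 1\mathbf 1^T$ and $\tau=1/(160n\Lambda)$. Then $\tau|v|^2\le\varepsilon/2\le1/320$, so $\Sigma_0\preceq\Sigma_t\preceq e^{\varepsilon/2}\Sigma_0$ on the segment. Averaging over $y=\sqrt\tau G$ and using $|v|^2\le n^2b^2/8$, we obtain

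$$\ln\frac{p_\tau}p\ge\frac\tau2\Big(\frac{h^2}{1+\tau|v|^2}-|v|^2\Big)\ge\frac{\tau n^2b^2}{32}\ge\frac1{10240}.\tag{20}$$

*Error.* Truncate $\hat P$ to $[0,2p]$. Let $\omega$ be the operator norm of $\Sigma_t^{-1/2}LL^T\Sigma_t^{-1/2}-I$. The singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt n+y$ of $\sqrt d$ with probability at least $1-2e^{-y^2/2}$ [16]. Hence $E\omega^2\le Cn/d$.

If $\omega\le\varepsilon/4$, then $L\in\mathcal N(\varepsilon,d)$, and (18) gives $|P(LL^T)-p_t|\le Cp\Lambda\omega$. Otherwise $|\hat P-p_t|\le2p\le320p\Lambda\omega$. Since $n/d\le\delta^2/\Lambda^2$,

$$\zeta\le2p\delta+Cp\Lambda\sqrt{n/d}\le Cp\delta.$$

Use this and (20) in (13), with $J=4J_n\le Cn\ln 2n$. For $\delta$ below an absolute constant, the result is $\tau\sqrt{JN}\ge c/\delta$. This proves Theorem 1(a).

## 6. Derivation of upper bound

We prove Theorem 3, rescaling so that $\sigma=1$. Work in standard coordinates $x\in\mathbb R^n$, with Gaussian measure $\gamma$. The response $Y(x)=\min_i(\Sigma^{1/2}x)_i$ is concave, positively homogeneous and 1-Lipschitz. With $v=\Sigma^{-1/2}\mathbf 1$ it satisfies $Y(x+tv)=Y(x)+t$, and $|v|^2=\nu\ge1$.

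Fix a level $k\ge1$. Write $A=A_k$, $A'=A_{k+1}$, $q=q_k$ and $\Delta=b_{k+1}-b_k$. Put $r=\sqrt{2\ln 2n}$, so that $s=\Delta/(4r)$. Let $\mu$ and $\mu'$ be $\gamma$ conditioned on $A$ and on $A'$.

### 6.1. Step size

Put $\beta_j=-\Phi^{-1}(\gamma(A_j))\ge0$ for $j\ge1$. By Gaussian isoperimetry, enlarging a set by a distance $\Delta$ increases $\Phi^{-1}\circ\gamma$ by at least $\Delta$. By the Neyman–Pearson lemma, translating it by $\Delta v$ changes $\Phi^{-1}\circ\gamma$ by at most $\Delta|v|$. Thus

$$\Delta\le\beta_{k+1}-\beta_k\le\sqrt\nu\,\Delta.$$

Also $\ln(1/q)=\int_{\beta_k}^{\beta_{k+1}}\lambda(y)\,dy$, where $y\le\lambda(y)\le y+1$, and $\beta_{k+1}\le\sqrt{2\Lambda}$. The bounds on $q$ therefore give $\beta_{k+1}^2-\beta_k^2<6$ and $\ln2\le\sqrt\nu\,\Delta(1+\sqrt{2\Lambda})$. It follows that

$$\Delta^2\le\Delta\beta_{k+1}<6,\qquad s<1,\qquad s^{-2}\le C\nu r^2\Lambda.\tag{21}$$

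Moreover $b_{k+1}\le\beta_{k+1}$, because $S(y)\le\Phi(-y)$ for $y\ge0$.

Suppose that $Y(x)>y$, where $y\le b_{k+1}$, and propose $x'$ by (1) with any step size at most $s$. A union bound gives $Y(G)\ge-r$ with probability at least $1/2$. On that event, concavity and homogeneity give $Y(x')>y-s^2\beta_{k+1}-sr$. Here $sr=\Delta/4$, and $s^2\beta_{k+1}<\Delta/2$ by (21). Hence

$$\Pr\big(Y(x')>y-\Delta\big)\ge1/2.\tag{22}$$

### 6.2. Acceptance probability

Let $Q$ be the proposal kernel and $\ell(x)=Q(x,A)$ the acceptance probability. Although $\ell$ can be exponentially small at corners, we claim that

$$\ell\ge1/2\ \text{ on }A',\qquad \mu(1/\ell)\le80.\tag{23}$$

The first statement is (22). For the second, write $Q=\tilde Q^2$, where $\tilde Q$ is (1) with $a$ replaced by $\sqrt a$. Its step size is at most $s$. Put $\tilde\ell=\tilde Q(\cdot,A)$, so that $\ell=\tilde Q\tilde\ell$, and let $A^+=\{Y>b_k-\Delta\}$. For $x\in A$, (22) and the Cauchy–Schwarz inequality give

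$$\tfrac14\le\tilde Q(x,A^+)^2\le\ell(x)\,\tilde Q\big(1_{A^+}/\tilde\ell\big)(x).$$

Divide by $\ell(x)$ and integrate over $A$. Since $\tilde Q$ is symmetric with respect to $\gamma$, this yields $\int_A\ell^{-1}d\gamma\le4\gamma(A^+)$.

The function $S$ is log-concave, being a marginal of the log-concave function $\phi(x)1\{Y(x)>y\}$. Hence $\gamma(A^+)/\gamma(A)\le\gamma(A)/\gamma(A')\le20$, which proves (23).

### 6.3. Correlation along a chain

Let $T$ be the transition operator of Algorithm II on $L^2(\mu)$. It is self-adjoint. It is also positive semidefinite, because $Q=\tilde Q^2$ and rejection adds multiplication by $1-\ell\ge0$. Put $\mathcal E(\psi)=\langle\psi,(I-T)\psi\rangle_\mu$.

For bounded $\psi$, define

$$\psi_*(x)=E[\psi(x')\mid x'\in A],\qquad D(x)^2=E[(\psi(x')-\psi(x))^2\mid x'\in A],$$

where $x'\sim Q(x,\cdot)$. Then $\mathcal E(\psi)=\frac12\mu(\ell D^2)$, and $|\psi-\psi_*|\le D$ on $A$.

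Differentiation gives $\nabla\psi_*=as^{-2}\operatorname{cov}(\psi(x'),x'\mid x'\in A)$. By (10), the conditional covariance of $x'$ is at most $s^2I$, so $|\nabla\psi_*|\le D/s$ on $A$. From (23), the Cauchy–Schwarz inequality and $\mu'\le20\mu$,

$$\mu(D)^2\le160\,\mathcal E(\psi),\qquad\mu'(D^2)\le80\,\mathcal E(\psi).\tag{24}$$

Applying (10) to $\psi_*$ under $\mu'$ gives

$$\operatorname{var}_{\mu'}\psi\le(1+1/s)^2\mu'(D^2).$$

To compare the two means, let $\mu^y$ be $\gamma$ conditioned on $\{Y>y\}$, for $b_k\le y\le b_{k+1}$. These regions are translates of each other along $v$, so

$$\frac d{dy}\mu^y(\psi_*)=\mu^y(v\cdot\nabla\psi_*)-\operatorname{cov}_{\mu^y}(\psi_*,v\cdot x).$$

By (11) and $\mu^y\le20\mu$, its absolute value is at most $40\sqrt\nu\,\mu(D)/s$. Integrating, and adding the errors from replacing $\psi$ by $\psi_*$, gives

$$|\mu'(\psi)-\mu(\psi)|\le(21+160r\sqrt\nu)\,\mu(D).$$

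Together with (21) and (24), these estimates show that, for $\alpha=C\nu\ln 2n$,

$$\big(\mu'(\psi)-\mu(\psi)\big)^2\le\alpha\,\mathcal E(\psi),\qquad\operatorname{var}_{\mu'}\psi\le\alpha\Lambda\,\mathcal E(\psi).\tag{25}$$

Both inequalities extend to $L^2(\mu)$ by continuity. They also hold at level 0, where $\mathcal E(\psi)=\operatorname{var}_\mu\psi$ and $\mu'\le20\mu$.

Let an overbar denote the average over $K$ steps of a stationary chain. Suppose a function $\xi$ satisfies $\langle\xi,\psi\rangle^2\le\alpha'\mathcal E(\psi)$ for all $\psi$. Take $\psi=\sum_{j=0}^{K-1}T^j\xi$. Positivity gives $\mathcal E(\psi)=\langle\psi,\xi-T^K\xi\rangle\le\langle\psi,\xi\rangle$, so $\langle\psi,\xi\rangle\le\alpha'$. Therefore $E\bar\xi^2\le2\langle\psi,\xi\rangle/K\le2\alpha'/K$.

Put $f=1_{A'}/q$, and let $u_0\in L^2(\mu')$ have mean zero. Then $\langle f-1,\psi\rangle=\mu'(\psi)-\mu(\psi)$ and $\langle fu_0,\psi\rangle=\operatorname{cov}_{\mu'}(u_0,\psi)$. With $\eta^2=2\alpha/K$, (25) gives

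$$E(\bar f-1)^2\le\eta^2,\qquad E\big(\overline{fu_0}\big)^2\le\eta^2\Lambda\|u_0\|_{\mu'}^2.\tag{26}$$

### 6.4. Accumulation over levels

The seeds are not exactly stationary, so the levels must be treated jointly. Let $\mu_k$ be $\gamma$ conditioned on $A_k$, and let $\bar f_k=\hat q_k/q_k$. Then $\hat P/P(\Sigma)=\prod_k\bar f_k$. The rule for choosing the seed gives, for any function $u$,

$$\bar f_k\,E[u(\text{next seed})\mid\text{level }k]=\overline{f_ku}.$$

In stationarity the right side has mean $\mu_{k+1}(u)$. Induction on the level shows that $\hat P$ is unbiased.

For the second moment, define $R_k:L^2(\mu_{k+1})\to L^2(\mu_k)$ by $R_ku(x)=E_x[\bar f_k\,\overline{f_ku}]$, where $x$ is the seed of level $k$. At level 0 the seed is immaterial. The same identity gives

$$E(\hat P/P(\Sigma))^2=\mu_0(R_0R_1\cdots R_{m-1}1).$$

From (26) and $0\le\bar f_k\le20$,

$$\mu_k(R_k1)\le1+\eta^2,\qquad\|R_k1-1\|\le21\eta,$$

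$$|\mu_k(R_ku_0)|\le\eta^2\sqrt\Lambda\,\|u_0\|,\qquad\|R_ku_0\|\le20\eta\sqrt\Lambda\,\|u_0\|.$$

The third bound uses $E\,\overline{f_ku_0}=0$ to replace $\bar f_k$ by $\bar f_k-1$.

Choose the constant in (9) so that $\eta^2\Lambda\le\delta^2/3000$. Split both spaces into constants and functions of mean zero. Then

$$\|R_k\|\le\left\|\begin{pmatrix}1+\eta^2&21\eta\\21\eta&1/2\end{pmatrix}\right\|\le1+883\eta^2.$$

Since $m\le\Lambda/\ln2$, the second moment is at most $e^{\delta^2/2}\le1+\delta^2$. This proves Theorem 3.

For Theorem 1(b), take $m=\lceil\Lambda/2\rceil$ and choose $b_k$ so that $A_k$ has nominal probability $p^{k/m}$. The nominal level probabilities lie in $[e^{-2},e^{-1}]$. By the remark after (19), they remain in $[1/20,1/2]$ throughout $\mathcal N(\varepsilon,d)$. Theorem 3 applies there with $\sigma^2=3$ and $\nu\le7n$.

## 7. Conclusions

The hidden variables that lead to Algorithm II also limit what any black-box method can achieve. On the parallel systems of Theorem 1, Algorithm II with long chains is within a factor of order $\ln^2(2n)$ of the best possible method. The extra factor $n$ in its cost, relative to the usual order $\Lambda^2/\delta^2$, is unavoidable up to a logarithm.

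The lower bounds do not cover methods that receive gradients or know the orientation of the hidden variables. The upper bound does not cover the usual implementation with adaptive thresholds and many short chains. The constants in Theorems 1 and 3 have not been optimized, and it remains open how much of the factor $\ln^2(2n)$ is a real loss of Algorithm II.

## 8. Appendix. One linear measurement

Let $w$ be a restricted Gaussian and $U$ an affine function of $w$. This appendix shows that

$$E\big|E[w\mid U]-Ew\big|^2\le1.\tag{27}$$

Using orthonormal coordinates on the affine hull, we may assume that the law is full-dimensional and that $U=z\cdot w$.

For $t>0$ let $U_t=U+G/\sqrt t$, where $G$ is an independent standard Gaussian. Its density $e^{-W(y)}$ is smooth and positive. Let $\bar w(y)$ and $\Gamma=\Gamma(y)$ be the mean and covariance of $w$ given $U_t=y$, and put $v=z^T\Gamma z$. Differentiation under the integral gives

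$$\bar w'=t\,\Gamma z,\qquad W''=t(1-tv).$$

By (10), $\Gamma\preceq(I+tzz^T)^{-1}$. This implies $tv<1$ and $\Gamma(I+tzz^T)\Gamma\preceq\Gamma$. Evaluating the latter at $z$ gives $|\Gamma z|^2\le v(1-tv)$. Consequently

$$|\bar w'|^2\le tv\,W''\le W''.$$

Apply (10) in one dimension to each coordinate of $\bar w(U_t)$ and sum. The result is $E|\bar w(U_t)-Ew|^2\le1$. Hence, for every bounded continuous vector function $f$,

$$2E[(w-Ew)\cdot f(U_t)]-E|f(U_t)|^2\le1.$$

Letting $t\to\infty$ replaces $U_t$ by $U$. The supremum of the left side over $f$ is then the left side of (27).

## 9. Appendix. Attaining the optimal unit variance

This appendix proves the upper bounds in (8). We estimate $\ln P$ and truncate the estimate to the range of $\ln P$ over (4). That range shrinks to a point as $\varepsilon\to0$, so the mean square error of the logarithm and the relative mean square error give the same bound on $V$. The distributions of the estimates will not depend on $d$.

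For $n=1$, use $\ln\Phi(-b/\hat\sigma)$, where $\hat\sigma^2$ is the average of $Y^2$ over $N$ direct samples. The derivative of $\ln P$ with respect to the variance is $b\lambda(b)/2$ at variance 1, where $\operatorname{var}\hat\sigma^2=2/N$. This gives $V\le b^2\lambda(b)^2/2$. In what follows $n\ge2$.

### 9.1. Reading individual components

Draw a standard Gaussian $d\times n$ matrix $G$. The matrix $B=LG$ is almost surely invertible, and its law depends only on $\Sigma$. The response at $Gx$ is $\min_i(Bx)_i$.

At a Gaussian point $x$, the gradient of this function is a row of $B$, and each row occurs with positive probability. Forward differences recover that row exactly unless the label changes, which has probability tending to zero with the step length. Thus a fixed number of gradients, depending on $n$, collects all $n$ rows with probability at least $1/2$. This holds uniformly for $\Sigma$ near $I$, since the densities of $B$ are dominated by one integrable function. Repeat with a fresh $G$ until it succeeds, at most $\sqrt N$ times.

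We then know $B$ up to the order of its rows, which is immaterial below. The points $z_i=-GB^{-1}e_i$ satisfy $Lz_i=-e_i$, where $e_i$ is the $i$th unit vector. Whenever $t\ge2\max_j|(Lz)_j|$, the response at $z+tz_i$ equals $(Lz)_i-t$.

So, after $o(N)$ preliminary evaluations, a vector $Lz$ can be read with $n$ evaluations. Take the difference step small enough and $t$ large enough, depending on $N$. The probability of any failure in the procedure below is then $o(1/N)$, and after truncation its effect is negligible.

### 9.2. Estimator

Define

$$\chi(y)=-n\ln\Phi(-y)-1,\qquad W=\mathbf 1^TX,\qquad M(\Sigma)=E[\chi(Y)W].$$

Evaluate the responses $Y_j$ at $N_1$ independent samples $Z_j$. Then read $Lz$ at the single point $z=N_1^{-1}\sum_j\chi(Y_j)Z_j$. The sum of its entries is

$$\hat M=N_1^{-1}\sum_j\chi(Y_j)W_j.$$

This is an unbiased estimate of $M(\Sigma)$, obtained without observing any individual $W_j$. Separately, read $N_2$ further independent vectors $X$, and let $\hat\Sigma$ be the average of their outer products.

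On the family $\Sigma=vI+t\mathbf 1\mathbf 1^T$, let $\rho=\partial_t\ln P/\partial_tM$, evaluated at $(v,t)=(1,0)$. The denominator is positive for large $n$, as shown below. Let $f$ be a smooth, compactly supported, permutation-invariant function that equals $\ln P-\rho M$ near $I$. The estimate of $\ln P$ is

$$\rho\hat M+f(\hat\Sigma).$$

Take $N_2\sim N/n^{3/2}$ and $N_1\sim N(1-n^{-1/2})$, within the total budget $N$. A Taylor expansion of $f$, uniform in $\Sigma$, gives

$$V\le\frac{\rho^2E[\chi(Y)^2W^2]}{1-n^{-1/2}}+2n^{3/2}\|\nabla f(I)\|_F^2.\tag{28}$$

All expectations from here on are at $\Sigma=I$.

### 9.3. Variance

The variable $\chi(Y)+1$ is a unit exponential, so $E\chi(Y)^2=1$. We have $\chi'=n\lambda$, $\lambda'=\lambda(\lambda-y)$ and $\lambda\le1+|y|$. In addition,

$$\chi'\le2(1+|y|)(\chi+1).$$

For $y\le0$ this follows from $\lambda(y)\le2\phi(y)\le2(1+|y|)\Phi(y)$. For $y>0$ it follows from $\chi+1\ge n\ln2$.

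Every fixed moment of $|Y|$ is bounded by a power of $\ln n$. The same is therefore true of the expectation of any fixed polynomial in $Y,\chi,\chi',\chi'',\chi'''$. Write $\tilde O$ for bounds that hold up to such powers.

The logarithmic derivative of the density of $Y$ is $-y-(n-1)\lambda(y)$, and it has mean zero. Hence

$$E\chi'(Y)=\frac n{n-1}E(-Y)\sim\sqrt{2\ln n}.$$

Gaussian integration by parts along $\mathbf 1$ gives

$$M(vI+t\mathbf 1\mathbf 1^T)=(v+nt)\,E\chi'(\sqrt v\,Y+\sqrt t\,G),\qquad E[\chi^2W^2]=n+E(\chi^2)''=n+\tilde O(1),$$

where $G$ is now an independent standard Gaussian scalar. At $(1,0)$, therefore,

$$\partial_tM=nE\chi'+\tfrac12E\chi'''\sim n\sqrt{2\ln n},\qquad\partial_vM=E\chi'+\tfrac12E[Y\chi'']=\tilde O(1).$$

By Section 5.4, $\partial_t\ln P\sim n^2\lambda(b)^2/2$. Thus $\rho\sim n\lambda(b)^2/\sqrt{8\ln n}$, and the first term of (28) is asymptotic to $n^3\lambda(b)^4/(8\ln n)$.

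The matrix $\nabla f(I)$ is permutation-invariant, and $\mathbf 1^T\nabla f(I)\mathbf 1=0$ by the choice of $\rho$. It is therefore a multiple of $I-\mathbf 1\mathbf 1^T/n$. Its trace is

$$\partial_vf=\tfrac12nb\lambda(b)-\rho\,\partial_vM=\tilde O(n),$$

so $\|\nabla f(I)\|_F^2=\tilde O(n)$. The second term of (28) is $\tilde O(n^{5/2})$, which is negligible. This completes the proof of Theorem 2(c).
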